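# Pooling Makes the RKHS Norm of Deep Convolutional Networks Computable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional networks with smooth activations belong to the reproducing kernel Hilbert space (RKHS) of a multilayer convolutional kernel. Their norm in this space is a natural regularizer, but it has been regarded as intractable and replaced by upper and lower bounds. We show that it has a closed form. Specifically, (i) for the continuous kernel of Bietti and Mairal with an analytic patch kernel, we describe the RKHS isometrically at every depth and obtain the norm from a recursion on Gram matrices of the filters; (ii) on discrete signals, the recursion is asymptotically exact on fine grids, and a variant is exact for disjoint patches once the pooling window exceeds the degree of the activation by two; (iii) without pooling, the norm is NP-hard even to approximate.

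## 1 Introduction

A norm on functions is an appealing way to regularize a deep network, since it does not depend on the parameterization. Bietti, Mialon, Chen and Mairal (2019) propose the RKHS norm of a convolutional kernel, which controls generalization as well as stability to perturbations and deformations. They start from the premise that this norm cannot be computed. They therefore work with lower bounds, which give adversarial and gradient penalties, and with an upper bound, which gives spectral norm constraints.

In this paper, we ask whether the premise is true. A network is known to be a linear form in the kernel features. However, the features of a deep kernel satisfy algebraic relations, so many linear forms give the same function, and the RKHS norm is the least of their norms. We show that for fully connected networks this minimization is hard.

Our main finding is that pooling removes the difficulty. A single feature vector lies on a thin nonlinear set, whereas averages of feature vectors fill out a convex cone, on which the next layer can satisfy no nonlinear relation. With Gaussian pooling, the only relations left are the linear ones caused by overlapping patches. These can be solved explicitly.

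**Summary of the contributions.**

- We determine the closed span of the features of the continuous kernel, for any depth, patch shapes and pooling widths. The RKHS is an orthogonal sum with one explicit summand per layer (Theorem 1).
- We deduce an exact formula for the norm of a network, which uses neither data nor optimization (Theorem 2). The spectral norms and the Lipschitz constant together do not determine this norm up to any constant factor (Proposition 3).
- We give discrete counterparts (Proposition 4 and Theorem 5) and a hardness result (Theorem 6). For quadratic activations and disjoint patches, $2\times2$ average pooling turns an NP-hard quantity into a closed form.

**Related work.** Smooth networks were represented as linear forms in kernel features by Zhang et al. (2016, 2017) and, for deep convolutional networks, by Bietti and Mairal (2019). These works bound the norm of one particular representation. The recursion for the norm of that representation is implicit in their proofs; what we add is the identification of the minimal one.

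The closest work is that of Bietti (2022), who describes the RKHS for one layer, and for more layers when the higher patch kernels are polynomial. The norm there is a minimum over decompositions of the function. Spectral descriptions for related architectures are given by Scetbon and Harchaoui (2020), Misiakiewicz and Mei (2022) and Cagnetta et al. (2023). We know of no earlier exact and efficient expression, in terms of its weights, for the norm of a deep network in such a space. For deep ReLU networks, computing any function norm is NP-hard (Rannen Triki et al., 2017).

Our proofs adapt two known ideas. Analytic continuation is used by Steinwart et al. (2006) to describe Gaussian RKHSs, and by Fefferman (1994) to identify a network from its output. Polarization shows that secant varieties have no equations of low degree (see Landsberg and Manivel, 2004). Our hardness result is a reduction from a theorem of Meiburg (2023).

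## 2 The RKHS Norm of Deep Convolutional Networks

We first recall the construction of Bietti and Mairal (2019), then describe the RKHS and compute the norm. The proofs are in Appendix A.

### 2.1 The kernel and its networks

Let $\kappa(t)=\sum_j b_jt^j$ with $b_j\ge0$ and $\kappa(1)=1$. We assume throughout that

$$b_0>0,\qquad b_1>0,\qquad \text{the radius of convergence } R \text{ of } \kappa \text{ exceeds } 1. \tag{K}$$

This covers four of the five kernels listed by Bietti and Mairal: the exponential kernel $e^{t-1}$, the inverse polynomial kernel $1/(2-t)$, their nonlinear polynomial kernels, and Vovk's kernel. It excludes the arc-cosine kernel.

For a real separable Hilbert space $E$, let $E^{\odot j}\subset E^{\otimes j}$ be the symmetric tensors, with $E^{\odot0}=\mathbb R$. Sums over degrees $j$ always run over $\{j:b_j>0\}$. Put

$$\mathcal F(E)=\bigoplus_jE^{\odot j},\qquad \varphi(z)=\bigoplus_j\sqrt{b_j}\,|z|^{1-j}z^{\otimes j},\qquad\varphi(0)=0 .$$

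This is a feature map for the patch kernel $|z||z'|\kappa(\langle z,z'\rangle/|z||z'|)$. It is positively homogeneous, norm preserving and Lipschitz.

**The kernel.** Inputs lie in $\mathcal X=L^2(\mathbb R^d,H_0)$, where $H_0=\mathbb R^{p_0}$. Layer $k$ has a compact patch shape $S_k$ of positive measure, with uniform probability measure $\nu_k$, and a feature space $H_k=\mathcal F(L^2(\nu_k,H_{k-1}))$. It applies three operators:

- patch extraction, $P_kx(u)=x(u+\cdot)|_{S_k}$, which is a linear isometry;
- the pointwise map $M_kz(u)=\varphi(z(u))$;
- pooling $A_k$, the convolution with a centered Gaussian density $h_k$.

Set $x_0=x$, $x_k=A_kM_kP_kx_{k-1}$ and $\Phi(x)=x_L$. We write $\mathcal H$ for the RKHS of $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$.

**The networks.** Let $\sigma(t)=\sum_ja_jt^j$ be an activation such that

$$C(t)=\sum_j a_j^2\,t^j/b_j$$

is entire. Take filters $W_k\in L^2(\nu_k,\mathbb R^{p_k\times p_{k-1}})$ and a last layer $W_{L+1}\in L^2(\mathbb R^d,\mathbb R^{1\times p_L})$. With $\hat x_0=x$ and $r_k(u)=|P_kx_{k-1}(u)|$, the network is

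$$\hat x_k=A_k\Big[r_k\,\sigma\Big(\frac1{r_k}\int W_k(v)\hat x_{k-1}(\cdot+v)\,d\nu_k(v)\Big)\Big],\qquad f(x)=\int W_{L+1}(u)\hat x_L(u)\,du .$$

The bracket is zero where $r_k=0$. The factors $r_k$ do not depend on the weights, and they would cancel for a ReLU. These are the smooth networks whose norm Bietti et al. (2019) seek to control.

To see that $f\in\mathcal H$, let $(g_0^i)_i$ be the standard basis of $H_0$ and define

$$w_k^i(v)=\sum_{i'}W_k^{ii'}(v)\,g_{k-1}^{i'},\qquad g_k^i=\bigoplus_j\frac{a_j}{\sqrt{b_j}}\,(w_k^i)^{\otimes j}. \tag{1}$$

By induction, $\hat x_k^i(u)=\langle g_k^i,x_k(u)\rangle$. Hence $f(x)=\langle w_{L+1},\Phi(x)\rangle$, and

$$\|f\|_{\mathcal H}=\|\Pi\, w_{L+1}\|,\qquad \Pi=\text{orthogonal projection onto }\overline{\operatorname{span}}\,\Phi(\mathcal X). \tag{2}$$

The spectral norm bound comes from dropping $\Pi$ and estimating $\|w_{L+1}\|$.

### 2.2 Describing the RKHS

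Starting from $V_0=\mathcal X$ and $N_0=H_0$, define

$$E_k=\overline{\{y|_{S_k}:y\in V_{k-1}\}},\qquad N_k=\bigoplus_{j\ne1}E_k^{\odot j},\qquad V_k=P_kV_{k-1}\oplus L^2(\mathbb R^d,N_k).$$

The closure is taken in $L^2(\nu_k,H_{k-1})$. We regard $V_k$ as a closed subspace of $L^2(\mathbb R^d,H_k)$, with its first summand in degree one. Thus the linear features of a layer must be the patches of a single signal, while the other features are unconstrained at each position.

**Theorem 1 (Span of the features).** *For every depth $L$, all patch shapes and all Gaussian pooling widths,*

$$\overline{\operatorname{span}}\,\Phi(\mathcal X)=V_L\cong\bigoplus_{l=0}^LL^2(\mathbb R^d,N_l).$$

*Consequently, $F\mapsto\langle F,\Phi(\cdot)\rangle$ is an isometry from $V_L$ onto $\mathcal H$.*

In particular, each function in $\mathcal H$ splits uniquely into a linear part and $L$ further parts, indexed by the layer of their last nonlinearity. These parts are orthogonal.

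### 2.3 A recursion for the norm

Let $\bar W_k=W_k\mathbf 1_{S_k}/|S_k|$ for $k\le L$, and $\bar W_{L+1}=W_{L+1}$. For $0\le l<k\le L+1$, define the composite filter

$$U_{kl}=\bar W_k*\cdots*\bar W_{l+1}:\ \mathbb R^d\to\mathbb R^{p_k\times p_l}\qquad(p_{L+1}=1).$$

Let $\pi_{kl}$ be the density of $\nu_k*\cdots*\nu_{l+1}$ for $k\le L$, and let $\pi_{L+1,l}=1$. Put $\beta=a_1^2/b_1$. We write $C[G]$ for $C$ applied entrywise to a matrix $G$.

**Theorem 2 (Exact RKHS norm).** *Starting from $\Gamma_0=I_{p_0}$, define*

$$G_k=\sum_{l=0}^{k-1}\beta^{\,k-1-l}\int\frac{U_{kl}(t)\,\Gamma_l\,U_{kl}(t)^\top}{\pi_{kl}(t)}\,dt,\qquad \Gamma_k=C[G_k]-\beta G_k, \tag{3}$$

*with the conventions $0/0=0$ and $\beta^0=1$. Then $\|f\|_{\mathcal H}^2=G_{L+1}$.*

If $\sigma'(0)=0$, the recursion reduces to $\Gamma_k=C\big[\int W_k\Gamma_{k-1}W_k^\top d\nu_k\big]$. In general, the terms with $l<k-1$ account for overlapping patches. The value of (3) does not depend on the pooling widths, although both $f$ and $\mathcal H$ do.

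**Cost.** Suppose that the patches are boxes of pixels, and that all weights are constant on each of finitely many pixels. Then $U_{kl}(t)=\sum_aU_{kl}[a]B(t-a)$, where $U_{kl}[\cdot]$ is a discrete convolution of the weight tensors and $B$ is a B-spline. The integral in (3) becomes

$$\sum_{a,a'}c_{aa'}\,U_{kl}[a]\,\Gamma_l\,U_{kl}[a']^\top,\qquad c_{aa'}=\int \frac{B(t-a)B(t-a')}{\pi_{kl}(t)}\,dt .$$

The numbers $c_{aa'}$ depend only on the architecture. Once they are tabulated, the norm takes polynomially many arithmetic operations and evaluations of $C$, for fixed $d$. Its square is a smooth function of the weights, so it can serve directly as a penalty.

**Multiple classes and distances.** For a vector-valued last layer, $G_{L+1}$ is the Gram matrix in $\mathcal H$ of the outputs, and its trace is the multi-class penalty of Bietti et al. (2019). Placing two networks side by side gives $\|f-f'\|_{\mathcal H}$, and hence a test of whether they compute the same function.

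**Comparison with upper and lower bounds.** By homogeneity, the adversarial perturbation and gradient penalties of Bietti et al. both measure the Lipschitz constant of $f$. Even knowing this constant exactly, along with the spectral norms, cannot replace (3).

**Proposition 3.** *Let $b_2>0$, $\sigma(t)=t^2$ and $L=1$. For all large $p$, there are two networks with $2p$ channels that have the same $W_1$, the same $\|W_2\|$ and the same Lipschitz constant, and whose RKHS norms differ by a factor $\Omega(\sqrt p)$.*

## 3 Discrete Signals and the Role of Pooling

We now show that the closed form is relevant beyond continuous signals, and that it depends on pooling. The proofs are in Appendix B.

### 3.1 Overlapping patches on fine grids

Replace $\mathbb R^d$ by the grid $\eta\mathbb Z^d$, giving each point mass $\eta^d$. Replace $\nu_k$ by the uniform probability measure on the grid points of $S_k$, and $h_k$ by its normalized samples. Let $f_\eta$, $\mathcal H_\eta$ and $G^\eta_{L+1}$ be the resulting network, RKHS and value of (3).

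**Proposition 4.** *Assume that the $S_k$ are centered boxes, that $W_k$ is continuous on $S_k$ for $k\le L$, and that $W_{L+1}$ is continuous with compact support. Then $\|f_\eta\|^2_{\mathcal H_\eta}\le G^\eta_{L+1}$ for all $\eta$, and both sides tend to $G_{L+1}$ as $\eta\to0$.*

### 3.2 Finite pooling windows

We next consider finite images with disjoint patches. A unit of layer $0$ is a pixel in $\mathbb R^{p_0}$. A unit of layer $k$ reads $m$ patches $z_1,\dots,z_m$, each made of $s$ units of layer $k-1$, and returns $\frac1m\sum_i\varphi(z_i)$. No unit is read twice, and $sp_0\ge2$. Networks are defined as before, with $\nu_k$ uniform on $s$ points and $\nu_{L+1}$ the counting measure on the top units. Equations (1) and (2) remain valid.

Let $\Gamma_1$ now denote the Gram matrix of the neurons $z\mapsto|z|\sigma(\langle w_1^i,z\rangle/|z|)$ in the RKHS of the first patch kernel. This matrix is classical (see Bach, 2017). Let $Z_n$ be the reproducing kernel of the spherical harmonics of degree $n$ in dimension $sp_0$. Expand $\kappa=\sum_n\mu_nZ_n$ and $\sigma(|w_1^i|\,\cdot)=\sum_n\lambda_n^iZ_n$. Then

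$$\Gamma_1^{ii'}=\sum_{n:\,\mu_n>0}\frac{\lambda_n^i\lambda_n^{i'}}{\mu_n}\,Z_n\big(\cos\angle(w_1^i,w_1^{i'})\big).$$

For $q\in\mathbb N\cup\{\infty\}$, let $C_q$ be $C$ truncated at degree $q$. Set $\Gamma_1^{(q)}=\Gamma_1$ and, for $k\ge2$,

$$G_k^{(q)}=\int W_k\Gamma_{k-1}^{(q)}W_k^\top d\nu_k,\qquad\Gamma_k^{(q)}=C_q[G_k^{(q)}]. \tag{4}$$

**Theorem 5 (Finite pooling).** *Assume that $\kappa(t)/t^j\to\infty$ as $t\uparrow R$ for every $j$, as holds for the exponential and inverse polynomial kernels. For all $m\ge2$ and every depth,*

$$G_{L+1}^{(m-2)}\le\|f\|_{\mathcal H}^2\le G_{L+1}^{(\infty)} .$$

*In particular, (4) is exact if $\sigma$ is a polynomial of degree at most $m-2$. If $b_{m+1}>0$, there is a network with $\sigma(t)=t^{m+1}$ such that $f=0$ and $G^{(\infty)}_{L+1}>0$.*

The degree up to which the recursion is exact is thus determined to within two. For general $\sigma$ and fixed weights, the gap between the two bounds decays faster than exponentially in $m$, since $C$ is entire.

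### 3.3 Hardness without pooling

Taking $m=s=1$ with a single top unit gives a fully connected network.

**Theorem 6 (No pooling).** *Let $b_2>0$, $\sigma(t)=t^2$ and $m=s=1$. Given a network with $L$ layers and rational weights, it is NP-hard, under Turing reductions, to approximate $\|f\|_{\mathcal H}$ within a factor $2^{2^{L/2}}$.*

For the kernels of Theorem 5, the same weights with $m=4$ give a network whose norm is computed exactly by (4).

**Scope.** Our results concern the smooth networks that lie in $\mathcal H$, and not their ReLU counterparts. We do not treat the arc-cosine kernel. For overlapping patches on a fixed grid, we prove only the upper bound of Proposition 4. We have not tested the exact penalty experimentally.

---

Appendix A proves the results of Section 2, and Appendix B those of Section 3.

## A Details on the Continuous Kernel

We use two properties of $\varphi$.

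**Weak limits.** If $z_n\rightharpoonup z$ weakly and $|z_n|\to r>0$, then

$$\varphi(z_n)\rightharpoonup\bigoplus_j\sqrt{b_j}\,r^{1-j}z^{\otimes j}. \tag{5}$$

Indeed, the sequence is bounded, and the convergence is clear against each tensor $y^{\otimes j}$.

**Analyticity.** Let $\zeta\cdot\zeta$ denote the bilinear form on the complexification of $E$. Fix $R'\in(1,R)$. There is $\delta>0$ such that, for real $z\ne0$ and $|\zeta-z|<\delta|z|$, we have $\operatorname{Re}(\zeta\cdot\zeta)>0$ and $|\zeta|^2\le R'|\zeta\cdot\zeta|$. On this ball,

$$\zeta\mapsto\bigoplus_j\sqrt{b_j}\,(\zeta\cdot\zeta)^{(1-j)/2}\zeta^{\otimes j}$$

is a holomorphic extension of $\varphi$. Its squared norm is $|\zeta\cdot\zeta|\,\kappa(|\zeta|^2/|\zeta\cdot\zeta|)\le c_0^2|z|^2$, for a constant $c_0$. By Cauchy's estimates, the Taylor terms of $\varphi$ at $z$ satisfy

$$\tfrac1{n!}\,|D^n\varphi(z)[\xi,\dots,\xi]|\le c_0|z|\,\big(|\xi|/(\delta|z|)\big)^n. \tag{6}$$

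### A.1 Proof of Theorem 1

By induction, each $V_k$ is closed and translation invariant, and its compactly supported elements are dense in it. It also contains $\psi e$ for every scalar $\psi\in L^2(\mathbb R^d)$, where $e$ is a fixed unit vector. For $k\ge1$, we take $e$ in degree zero.

The operator $A_k$ is an average of translations, so it preserves $V_k$. It is self-adjoint and injective, so $A_kV_k$ is dense in $V_k$.

For $x\in V_{k-1}$, every patch $P_kx(u)$ lies in $E_k$, and the degree-one part of $M_kP_kx$ is $\sqrt{b_1}P_kx$. Hence $M_kP_kV_{k-1}\subset V_k$, and so $\Phi(\mathcal X)\subset V_L$. The converse rests on two lemmas.

**Lemma 7.** *The span of $M_kP_kV_{k-1}$ is dense in $V_k$.*

*Proof.* We drop the index $k$ from $P,M,S,\nu,E$ and set $Q\rho(u)=\int\rho(u+v)\,d\nu(v)$. Let $F=\bigoplus_jF_j\in V_k$ be orthogonal to $MPV_{k-1}$. We show that $F=0$.

We first use fast oscillations to separate the patch norms from the signal. Fix $x\in V_{k-1}$ and a positive integrable function $\rho\ge|x|^2$. Put

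$$x^n(t)=x(t)+\sqrt{2(\rho(t)-|x(t)|^2)}\,\cos(nt_1)\,e\ \in V_{k-1}.$$

By the Riemann–Lebesgue lemma, $Px^n(u)\rightharpoonup Px(u)$ and $|Px^n(u)|^2\to Q\rho(u)$ for each $u$. Also $|Px^n(u)|^2\le4Q\rho(u)$. Applying (5) and dominated convergence to $\langle F,MPx^n\rangle=0$ gives

$$\sum_j\sqrt{b_j}\int q_j\,(Q\rho)^{(1-j)/2}\,du=0,\qquad q_j(u)=\langle F_j(u),Px(u)^{\otimes j}\rangle .$$

The sum and integral can be exchanged, since the sum of absolute values is at most $|F|\sqrt{Q\rho}\in L^1$.

We may replace $x$ by $\lambda x$, with $|\lambda|\le1$, and keep $\rho$ fixed. Comparing powers of $\lambda$ yields

$$\int q_j\,(Q\rho)^{(1-j)/2}\,du=0\qquad\text{for every } j. \tag{7}$$

For $j=1$, this says that $F_1\perp PV_{k-1}$, so $F_1=0$.

Let $j\ne1$. Take $\rho=\rho_0+\tau\psi+\tau'\psi'$, where $\rho_0(t)=|x(t)|^2+e^{-|t|}$ and $\psi,\psi'\ge0$ are bounded with compact support. The integrand of (7) depends on $(\tau,\tau')$ only on a compact set, where the continuous function $Q\rho_0$ is bounded below. The mixed derivative at $\tau=\tau'=0^+$ is therefore

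$$\frac{j^2-1}4\int\tilde q\;Q\psi\,du=0,\qquad \tilde q=q_j\,(Q\rho_0)^{-(3+j)/2}\,Q\psi'\in L^2 .$$

Since $\psi$ is arbitrary, $\mathbf 1_S*\tilde q=0$. The Fourier transform of $\mathbf 1_S$ is a nonzero analytic function, so $\tilde q=0$. Taking for $\psi'$ the indicators of large balls shows that $q_j=0$ almost everywhere.

Now let $x$ run over a countable dense subset of $V_{k-1}$. For each $u$, the patches $Px(u)$ are then dense in $E$. For almost every $u$, the tensor $F_j(u)\in E^{\odot j}$ is thus orthogonal to all $z^{\otimes j}$ with $z\in E$, so it vanishes. ∎

Fix $F\in L^2(\mathbb R^d,H_L)$ and define the Lipschitz functions

$$\Psi_k(y)=\langle F,\,A_LM_LP_L\cdots A_{k+1}M_{k+1}P_{k+1}\,y\rangle,\qquad\Psi_L(y)=\langle F,y\rangle .$$

The next lemma is where pooling is used. It lets us treat the output of a layer as a free input for the layers above.

**Lemma 8.** *If $\Psi_{k-1}$ vanishes on $V_{k-1}$, then $\Psi_k$ vanishes on $V_k$.*

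*Proof.* Let $x^1,\dots,x^I\in V_{k-1}$ have compact support. The functions $y^i=M_kP_kx^i$ are continuous with compact support. By Lemma 7 and the density statements above, it suffices to prove that

$$\Psi_k\Big(A_k\sum_it_iy^i\Big)=0\qquad\text{for all }t\in\mathbb R^I. \tag{8}$$

For $k=L$, this follows from linearity, so we assume $k<L$.

*Step 1: an open set of zeros.* Choose translations $a^i_*$ such that the functions $P_kx^i(\cdot-a_*^i)$ have disjoint supports. Let $\chi(u)=e^{-|u|}$ and $\varepsilon>0$. Define the background signal

$$x^0=\varepsilon\,\chi\,\mathbf 1_{\{|u|>\Lambda\}}\,e,$$

with $\Lambda$ so large that $P_kx^0$ vanishes near these supports. For $\theta=(t,a)\in\mathbb R^I\times\mathbb R^{dI}$, put

$$y_\theta=M_kP_kx^0+\sum_it_i\,y^i(\cdot-a^i).$$

If all $t_i>0$ and $a$ is close to $a_*$, then at most one of the patches is nonzero at each position. By homogeneity,

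$$y_\theta=M_kP_k\Big(x^0+\sum_it_ix^i(\cdot-a^i)\Big).$$

So $\theta\mapsto\Psi_k(A_ky_\theta)$ vanishes on a nonempty open set. We show that it is real analytic everywhere. The role of the background is to keep all later patches away from the singularity of $\varphi$ at zero.

*Step 2: the upper layers are analytic.* Let $\mathcal B$ denote the Banach space of continuous functions $z$, with values in the relevant Hilbert space, such that $\sup|z|/\chi<\infty$. Let $\mathcal B_+$ be the open subset where $\inf|z|/\chi>0$.

The space $\mathcal B$ embeds continuously in $L^2$. Patch extraction and pooling are bounded on it, because $e^{-|v|}\le\chi(u+v)/\chi(u)\le e^{|v|}$. Applying (6) at each position shows that each $M_l:\mathcal B_+\to\mathcal B$ is real analytic.

If $z\in\mathcal B_+$, the degree-zero coordinate of $A_lM_lz$ is $\sqrt{b_0}\,h_l*|z|$, which is at least a positive multiple of $\chi$. Hence $P_{l+1}A_lM_lz\in\mathcal B_+$. By composition,

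$$z\mapsto\langle F,A_LM_LP_L\cdots A_{k+1}M_{k+1}z\rangle$$

is real analytic on $\mathcal B_+$.

*Step 3: the family stays in $\mathcal B_+$.* The map $a\mapsto h_k(\cdot-a)$ extends to an entire map into the complexification of $\mathcal B$, since Gaussians decay faster than $\chi$. Convolution with $y^i$ is bounded on $\mathcal B$. So $\theta\mapsto P_{k+1}A_ky_\theta\in\mathcal B$ is real analytic.

Fix any real $\theta$, and let $\psi$ be the degree-zero coordinate of $A_ky_\theta$. The degree-zero coordinate of $y_\theta$ is bounded, and it is at least a positive multiple of $\chi$ outside a compact set. It follows that $\psi\ge c\chi-o(\chi)$ at infinity, for some $c>0$.

The function $\psi$ is therefore nonzero. Being a Gaussian convolution, it is real analytic on $\mathbb R^d$, so it cannot vanish on a set $u+S_{k+1}$ of positive measure. Thus $|P_{k+1}A_ky_\theta|/\chi$ is continuous, positive everywhere, and bounded below at infinity. This proves that $P_{k+1}A_ky_\theta\in\mathcal B_+$.

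By the three steps, $\Psi_k(A_ky_\theta)=0$ for all $\theta$. Setting $a=0$ and letting $\varepsilon\to0$ gives (8). ∎

If $F\perp\Phi(\mathcal X)$, then $\Psi_0$ vanishes on $V_0$. Applying Lemma 8 $L$ times gives $F\perp V_L$, so the closed span of $\Phi(\mathcal X)$ is $V_L$. The orthogonal decomposition follows because each $P_k$ is an isometry. ∎

### A.2 Proof of Theorem 2

Let $\nu_{L+1}$ be Lebesgue measure and $E_{L+1}=V_L$. Let $\gamma_l^i$ be the projection of $g_l^i$ onto $N_l$. We prove by induction that:

- $\Gamma_l$ is the Gram matrix of $(\gamma_l^i)_i$;
- $G_k$ is the Gram matrix of the projections of $(w_k^i)_i$ onto $E_k$.

The case $k=L+1$ is the theorem, by (2) and Theorem 1. The claim for $\Gamma_0$ is clear.

An element of $V_{k-1}$ is given by arbitrary components $n_l\in L^2(\mathbb R^d,N_l)$ for $l<k$, through $y_0=n_0$ and $y_l=P_ly_{l-1}\oplus n_l$. We have

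$$|y_l(u)|^2=\int|y_{l-1}(u+v)|^2d\nu_l(v)+|n_l(u)|^2 ,$$

and therefore

$$\int|y_{k-1}|^2\,d\nu_k=\sum_{l<k}\int|n_l(t)|^2\,\pi_{kl}(t)\,dt .$$

Taking closures identifies $E_k$ isometrically with $\bigoplus_{l<k}L^2(\pi_{kl}\,dt,N_l)$.

Let $\alpha=a_1/\sqrt{b_1}$. Write $\langle g_l,\cdot\rangle$ for the column vector $(\langle g_l^i,\cdot\rangle)_i$, and similarly for $\gamma_l$ and $w_k$. By (1),

$$\langle g_l,y_l(u)\rangle=\alpha\int\bar W_l(v)\,\langle g_{l-1},y_{l-1}(u+v)\rangle\,dv+\langle\gamma_l,n_l(u)\rangle .$$

Iterating, with Young's inequality to justify the exchanges of integrals, gives

$$\langle w_k,y_{k-1}\rangle_{L^2(\nu_k)}=\sum_{l<k}\alpha^{k-1-l}\int U_{kl}(t)\,\langle\gamma_l,n_l(t)\rangle\,dt. \tag{9}$$

For $k\le L$, Cauchy–Schwarz bounds $|U_{kl}|^2$ by $\pi_{kl}$ times the convolution of the integrable functions $|W_i|^2\mathbf 1_{S_i}/|S_i|$, $l<i\le k$. So $U_{kl}$ vanishes almost everywhere on $\{\pi_{kl}=0\}$, and $|U_{kl}|^2/\pi_{kl}$ is integrable. For $k=L+1$, integrability follows from Young's inequality.

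By (9), the projection of $w_k^i$ onto $E_k$ has components

$$\alpha^{k-1-l}\,\pi_{kl}^{-1}\sum_{i'}U_{kl}^{ii'}\gamma_l^{i'}\ \in L^2(\pi_{kl}\,dt,N_l).$$

Since $\alpha^2=\beta$, the Gram matrix of these projections is $G_k$.

Finally, the projection of $w^{\otimes j}$ onto $E_k^{\odot j}$ is the $j$-th tensor power of the projection of $w$ onto $E_k$. Hence

$$\langle\gamma_k^i,\gamma_k^{i'}\rangle=\sum_{j\ne1}\frac{a_j^2}{b_j}\,(G_k^{ii'})^j=\Gamma_k^{ii'}.\qquad∎$$

### A.3 Proof of Proposition 3

Fix an orthonormal sequence $w^1,w^2,\dots$ in $L^2(\nu_1,H_0)$ and a unit vector $\psi\in L^2(\mathbb R^d)$. Let $W_1$ contain each of $w^1,\dots,w^p$ twice. Let $W_2(u)=\psi(u)(c^+,c^-)$, where $(c^+,c^-)$ is a unit vector of $\mathbb R^{2p}$.

The network depends only on $\lambda=c^++c^-$, which can be any vector with $|\lambda|^2\le2$. Call it $f_\lambda$. Theorem 2 gives $\|f_\lambda\|_{\mathcal H}^2=|\lambda|^2/b_2$.

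The gradient of $z\mapsto\sum_i\lambda_i\langle w^i,z\rangle^2/|z|$ has norm at most $3\|\lambda\|_\infty$. Hence $\operatorname{Lip}(f_\lambda)\le3\|\lambda\|_\infty$.

Take $\lambda=p^{-1/2}(1,\dots,1)$ and $\lambda'=\delta e_1$, where $\delta=\operatorname{Lip}(f_\lambda)/\operatorname{Lip}(f_{e_1})$. The denominator is positive and independent of $p$, so $\delta=O(p^{-1/2})$. The networks $f_\lambda$ and $f_{\lambda'}$ have the same Lipschitz constant, and the ratio of their norms is $1/\delta$. ∎

## B Details on Discrete Architectures

### B.1 Proof of Proposition 4

The inclusion $\Phi(\mathcal X)\subset V_L$ holds on the grid with the same proof. So does the computation in Section A.2 of the projection of $w_{L+1}$ onto $V_L$. By (2), $\|f_\eta\|_{\mathcal H_\eta}^2\le G_{L+1}^\eta$.

Extend $U_{kl}^\eta$ and $\pi_{kl}^\eta$ to step functions. They are uniformly bounded and, as Riemann sums, converge almost everywhere. The $U_{kl}^\eta$ are supported in a fixed ball. For $k\le L$, the filters are bounded, so $|U_{kl}^\eta|\le c\,\pi_{kl}^\eta$. By induction on $k$, the integrands in (3) are therefore bounded and converge almost everywhere, including on $\{\pi_{kl}=0\}$. Hence $G_{L+1}^\eta\to G_{L+1}$.

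For the lower limit, let $x,x'$ be continuous with compact support, and sample them on the grid. Uniformly in $\eta\le1$, the vectors in (1) are bounded and $|x_k(u)|\le c\,e^{-|u|}$.

The functions $\langle x_k(u),x'_k(u')\rangle$ and $\hat x_k(u)$ converge uniformly on compact sets to their continuous counterparts. This follows by induction on $k$. Each layer consists of Riemann sums, over boxes or against Gaussians, and of the continuous maps

$$(r,r',t)\mapsto rr'\kappa\big(t/(rr')\big)\ \text{ on }|t|\le rr',\qquad (r,t)\mapsto r\sigma(t/r)\ \text{ on }|t|\le cr .$$

Dominated convergence then gives $K_\eta(x,x')\to K(x,x')$ and $f_\eta(x)\to f(x)$.

For finitely many such inputs $x^i$ and real numbers $c_i$, we pass to the limit in the Cauchy–Schwarz inequality of $\mathcal H_\eta$ and obtain

$$\Big|\sum_ic_if(x^i)\Big|\le\liminf_{\eta\to0}\|f_\eta\|_{\mathcal H_\eta}\cdot\Big\|\sum_ic_i\Phi(x^i)\Big\| .$$

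These inputs are dense and $\Phi$ is continuous, so $\|f\|_{\mathcal H}\le\liminf\|f_\eta\|_{\mathcal H_\eta}$. Theorem 2 concludes the proof. ∎

### B.2 Proof of Theorem 5

Let $\mathcal Z_k\subset H_k$ be the set of possible outputs of a unit of layer $k$, and let $Y_k$ be its closed span. Since receptive fields are disjoint, the possible patches at layer $k$ form the product $\mathcal Z_{k-1}^s$. By homogeneity, $\mathcal Z_k$ is the cone of sums of at most $m$ elements of $\varphi(\mathcal Z_{k-1}^s)$. We claim that for $k\ge2$,

$$\bigoplus_{j\le m-2}(Y_{k-1}^s)^{\odot j}\ \subset\ Y_k\ \subset\ \mathcal F(Y_{k-1}^s). \tag{10}$$

The second inclusion is clear. For the first, let $F=\bigoplus_jF_j\in H_k$ be orthogonal to $Y_k$.

Call a vector of $H_{k-1}^s$ an *atom* if one of its entries lies in $\varphi(\mathcal Z_{k-2}^s)$ and the others are zero. Atoms span a dense subspace of $Y_{k-1}^s$. Any nonnegative combination $z$ of at most $m$ atoms is a possible patch, so $\langle F,\varphi(z)\rangle=0$. We spend two of the $m$ atoms to replace the oscillations used in Lemma 7.

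*Step 1: an arc of patches.* The set $\mathcal Z_{k-2}^s$ contains a two-dimensional convex cone. For $k=2$, this holds because $sp_0\ge2$. It passes from one layer to the next because $m\ge2$ and $\varphi$ maps two distinct unit vectors to linearly independent vectors. So there are orthonormal $e,e'$ such that

$$\xi(\theta)=e\cos\theta+e'\sin\theta\in\mathcal Z_{k-2}^s\qquad\text{for small real }\theta .$$

*Step 2: a weakly null direction.* For complex $\theta$, we have $|\xi(\theta)|^2=\cosh(2\operatorname{Im}\theta)$. Thus

$$\theta\mapsto\bigoplus_j\sqrt{b_j}\,\big(\xi(\theta)^{\otimes j}+\xi(-\theta)^{\otimes j}\big)$$

is holomorphic on the strip $|\operatorname{Im}\theta|<\eta_*$, where $\cosh2\eta_*=R$ (and $\eta_*=\infty$ if $R=\infty$). It is even, and real on both axes. It is therefore a real analytic function $\omega(\tau)\in H_{k-1}$ of $\tau=\theta^2\in(-\eta_*^2,\infty)$. Its degree-zero coordinate is $2\sqrt{b_0}$.

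At $\tau=-\eta^2$, we have

$$|\omega|^2=2+2\kappa(\cosh2\eta),$$

while the degree-$j$ part of $\omega$ has squared norm at most $4b_j(\cosh2\eta)^j$. By the assumption on $\kappa$, it follows that $\omega/|\omega|\rightharpoonup0$ as $\eta\uparrow\eta_*$. From now on, we place $\omega$ in the first entry of $H_{k-1}^s$.

*Step 3: continuation and polarization.* Let $y$ be a nonnegative combination of at most $m-2$ atoms, and let $\lambda>0$. The vector $\omega(\tau)+\lambda y$ never vanishes, because its first entry has a positive degree-zero coordinate. By (6), the function

$$\tau\mapsto\langle F,\varphi(\omega(\tau)+\lambda y)\rangle$$

is real analytic. It vanishes for small $\tau>0$, where $\omega(\tau)$ is a sum of two atoms. So it vanishes identically.

Take $\lambda=t|\omega|$ with $t>0$, divide by $|\omega|$, and let $\eta\uparrow\eta_*$. By (5),

$$\sum_j\sqrt{b_j}\,\langle F_j,y^{\otimes j}\rangle\Big(\frac t{\sqrt{1+t^2|y|^2}}\Big)^j=0\qquad\text{for all }t>0 .$$

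Hence $\langle F_j,y^{\otimes j}\rangle=0$ for all $j$. For $j\le m-2$, take $y=t_1y_1+\dots+t_jy_j$ with atoms $y_i$ and $t_i>0$. The coefficient of $t_1\cdots t_j$ gives $\langle F_j,y_1\otimes\cdots\otimes y_j\rangle=0$. This proves (10).

*Step 4: the bounds.* Put $Y_1^{(q)}=Y_1$ and $Y_k^{(q)}=\bigoplus_{j\le q}\big((Y_{k-1}^{(q)})^s\big)^{\odot j}$. By (10) and induction,

$$Y_k^{(m-2)}\subset Y_k\subset Y_k^{(\infty)} .$$

By (1), $\Gamma_k^{(q)}$ is the Gram matrix of the projections of $(g_k^i)_i$ onto $Y_k^{(q)}$. The closed span of $\Phi(\mathcal X)$ is a product of copies of $Y_L$, one for each top unit. Both inequalities now follow from (2).

*Step 5: failure in degree $m+1$.* Take $\sigma(t)=t^{m+1}$, $L=2$, $s=1$ and $p_0=m+1$. Powers of linear forms span all forms of a given degree. So linear combinations of first-layer channels give all entries of the symmetric tensor

$$T=\frac1m\sum_{i=1}^m\frac{z_i^{\otimes(m+1)}}{|z_i|^{m}} .$$

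The distinct entries correspond to linearly independent vectors of $Y_1$.

The determinant of the matrix $(T_{ab\cdots b})_{a,b}$ is a form of degree $m+1$ on symmetric tensors. It is nonzero, since it equals $1$ at $\sum_ae_a^{\otimes(m+1)}$. Writing it as a combination of powers of linear forms defines $W_2$ and $W_3$ with $G_3^{(\infty)}>0$. On actual inputs, the matrix has rank at most $m$, so $f=0$. ∎

### B.3 Proof of Theorem 6

We use two results from Meiburg (2023).

1. For every $\epsilon>0$, it is NP-hard to approximate the permanent of an $n\times n$ Hermitian positive semidefinite matrix within a factor $2^{n^{1-\epsilon}}$ (Theorem 5 there).
2. For $X\in\mathbb C^{n\times p}$, the mean of $\prod_i|(Xz)_i|^2$ over the unit sphere of $\mathbb C^p$ is $c_{n,p}\operatorname{per}(XX^*)$, with $c_{n,p}>0$ (Theorem 3 there, a form of Wick's formula).

Let $B$ be such a matrix, of size $n_0$, with rational real and imaginary parts. Pad it with an identity block to size $n=2^L<2n_0$. This does not change its permanent.

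We can write $B=XX^*$ in polynomial time, with $X\in\mathbb C^{n\times p}$ rational. To do so, compute an $LDL^*$ factorization, and write each diagonal entry $a/b=ab/b^2$ as a sum of rational squares using the binary expansion of $ab$.

Let $\Theta(z)=\prod_i(Xz)_i$ on $\mathbb C^p=\mathbb R^{2p}$. Multiply the factors in pairs, using $4ab=(a+b)^2-(a-b)^2$ on real and imaginary parts. This computes $\operatorname{Re}\Theta$ with $L$ quadratic layers of width $O(n)$. When $m=s=1$, every $r_k$ equals $|z|$, so these weights give

$$f(z)=|z|\operatorname{Re}\Theta(z/|z|).$$

The kernel is now a dot-product kernel on the sphere, and $\operatorname{Re}\Theta$ is a spherical harmonic of degree $n$. Hence $\|f\|_{\mathcal H}^2$ is the mean of $(\operatorname{Re}\Theta)^2$ times a constant that depends only on $\kappa$, $n$ and $p$. By invariance under $z\mapsto e^{i\theta}z$, this mean is half the mean of $|\Theta|^2$.

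Let $f_0$ be the network obtained when every row of $X$ is the first basis vector. Its matrix $XX^*$ has permanent $n!$, so

$$\operatorname{per}(B)=n!\;\|f\|_{\mathcal H}^2\big/\|f_0\|_{\mathcal H}^2 .$$

Approximating both norms within $2^{2^{L/2}}$ would approximate $\operatorname{per}(B)$ within $2^{4\sqrt{2n_0}}$. For large $n_0$ this factor is below $2^{n_0^{3/4}}$, so the problem is NP-hard. ∎
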